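# Single cut and multicut SDDP with Level 1 cut selection: nonconvergence, exponential slowdown, and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level 1 cut selection removes from the subproblems of Stochastic Dual Dynamic Programming (SDDP) the cuts that are not highest at any trial point. Guigues and Bandarra proved that, on linear programs, SDDP converges in finitely many iterations with this rule and with a family of related selectors. We ask whether these rules also preserve the convergence of SDDP on convex programs and its iteration bounds. They preserve neither.

On a four-stage convex quadratic program with scalar states and optimal value 1, every rule of the family produces lower bounds that tend to 0 and policies whose costs tend to 2. On linear programs with $O(d)$ variables and constraints, SDDP reaches a gap of $2^{-d}$ in four iterations when all cuts are kept, while with cut selection the gap is at least $3/2$ for $2^d$ iterations. None of these runs depends on tie-breaking.

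The cause is the timing of the selection. When it is postponed to the end of the backward pass, we prove almost sure convergence and an iteration bound polynomial in the horizon, for arbitrary selectors. We also prove that the original method converges when there are at most three stages, when the recourse functions are differentiable, or when the costs are strictly convex.

## 1. Introduction

SDDP [12] solves multistage stochastic programs by approximating each recourse function from below with a maximum of affine functions, called cuts. An iteration computes trial points in a forward pass and new cuts at these points in a backward pass. Almost sure convergence was established in [14] for linear programs and in [5] for convex programs. Iteration bounds in terms of the horizon, the state dimension, the Lipschitz constants and the accuracy were obtained in [9, 18]. Leclère [10] recently proved bounds polynomial in the horizon for randomly sampled forward passes.

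Since cuts accumulate, implementations use only some of them. The Territory algorithm [13] and Level 1 [4] retain the cuts that are highest at some trial point, and Limited Memory Level 1 [6] retains one such cut per point. Level 1 is, for instance, the default rule of the library [17]. Guigues and Bandarra [7] placed Level 1 and its limited memory variant in a family of rules described by selectors, which they apply during the backward pass. They proved finite convergence on linear programs and proposed extending the analysis to nonlinear programs.

The closest result for nonlinear programs is [6, Theorem 5.2]. It proves convergence with cut selection for a deterministic method that computes its cuts in the *forward* pass. The framework of [1] also discards cuts, but it preserves by construction a lower model that certifies the forward solution.

Level 1 does not alter the approximations at the trial points, and the usual analyses of SDDP measure progress at these points. One may therefore expect the guarantees of SDDP to survive. However, these analyses also use the fact that the backward subproblem has a value at least as large as the forward subproblem at the same state; see [9, (3.29)] and [10, Assumption B]. A selection made between the two solves can violate this inequality. To our knowledge, it has not been asked whether such violations can persist. Our contributions are as follows.

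**(A)** We show that they can persist forever (Theorem 3). Let $\psi(u)=4|u|+u^2$ and consider the convex quadratic program

$$
\begin{array}{l}
\min\ \max\{4|y|,\,1+|x-y|\}+\psi(y+z)+\psi(z)\\[2pt]
|x|\le 1,\quad |x-y|\le 1,\quad |x+y|\le 2,\quad -1\le z\le 1/3,
\end{array}
\tag{1}
$$

where $x,y,z$ are chosen at stages 1, 2, 3 and $\psi(z)$ is paid at stage 4. Its unique solution is the origin, with value 1. With any selectors, the first stage decision alternates between $-1$ and $1$, the lower bound tends to 0, and the cost of the policy tends to 2.

**(B)** We show that finite convergence on linear programs comes with no iteration bound of the usual kind. With four stages, scalar states and fixed Lipschitz constants, the method can stall for arbitrarily long (Corollary 1). On a second family, cut selection raises the number of iterations needed for a given accuracy from at most four to more than $2^d$, with $O(d)$ variables and constraints (Theorem 4).

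**(C)** We give a remedy: select the cuts at the end of the backward pass. Single cut and multicut SDDP then converge almost surely on convex programs for all selectors, without the nesting condition of [7]. They also satisfy an iteration bound of the same order as in [10] (Theorem 1). This bound adapts the residual identity and covering argument of [10], which originate in reinforcement learning, to approximations that increase only at trial points.

**(D)** We prove almost sure convergence of the unmodified method with at most three stages, with differentiable recourse functions, or with strictly convex costs (Theorem 2). In particular, (1) has the smallest possible horizon.

Section 2 states the problem and Section 3 the algorithms. Section 4 proves (C) and (D). Section 5 proves (A) and (B), and its two theorems can be read independently of Section 4.

Diameters and Lipschitz constants refer to the norm $\|\cdot\|_\infty$.

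## 2. Problem formulation and assumptions

At stage $t=1,\ldots,T$, outcome $j\in\{1,\ldots,M_t\}$ occurs with probability $p_{tj}>0$, where $M_1=1$. A state $x_t\in\mathcal X_t\subset\mathbb R^{n_t}$ is then chosen at cost $f_{tj}(x_{t-1},x_t)\in\mathbb R\cup\{+\infty\}$. Infinite costs encode constraints, and $\mathcal X_0=\{x_0\}$. Define

$$
\mathcal B_{tj}V(x)=\inf_{x'\in\mathcal X_t}\ f_{tj}(x,x')+V(x'),\qquad
\mathcal B_tV=\sum_{j=1}^{M_t}p_{tj}\,\mathcal B_{tj}V .
$$

The recourse functions are $\mathcal Q_{T+1}=0$ and $\mathcal Q_t=\mathcal B_t\mathcal Q_{t+1}$, and the optimal value is $\mathcal Q_1(x_0)$. We assume:

- **(H1)** The outcomes of different stages are independent.
- **(H2)** Each $\mathcal X_t$ is nonempty, convex and compact. Each $f_{tj}$ is convex and lower semicontinuous. For every $x$ in a neighborhood of $\mathcal X_{t-1}$, the function $f_{tj}(x,\cdot)$ is finite at some point of $\mathcal X_t$.

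The last condition is the extended relatively complete recourse assumption used in [5]. A *node* $\nu$ of stage $t$ is a sequence of outcomes for stages $1,\ldots,t$, and $p_\nu$ is its probability.

## 3. Algorithms

### 3.1. Single cut and multicut SDDP

Iteration $k$ produces cuts $\mathcal C_{tj}^k$. The approximation of $\mathcal Q_t$ after this iteration is

$$
\mathcal Q_t^k=\max_{\ell\in S_t^k}\sum_jp_{tj}\,\mathcal C_{tj}^\ell\quad\text{(single cut)},
\qquad
\mathcal Q_t^k=\sum_jp_{tj}\max_{\ell\in S_{tj}^k}\mathcal C_{tj}^\ell\quad\text{(multicut)},
\tag{2}
$$

for index sets specified below. All approximations of $\mathcal Q_{T+1}$ are zero.

**Step 1: Initialization.** Choose affine functions $\mathcal C_{tj}^0$ lying below $\mathcal B_{tj}\mathcal Q_{t+1}$ on $\mathcal X_{t-1}$. All index sets are $\{0\}$, and $k=1$.

**Step 2: Forward pass.** Sample outcomes $j_1,\ldots,j_T$. Starting from $x_0^k=x_0$, let $x_t^k$ minimize $f_{tj_t}(x_{t-1}^k,\cdot)+\mathcal Q_{t+1}^{k-1}$ over $\mathcal X_t$, for $t=1,\ldots,T$.

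**Step 3: Backward pass.** For $t=T,\ldots,2$ and every $j$, let $\mathcal C_{tj}^k$ be an affine minorant of $\mathcal B_{tj}\widetilde{\mathcal Q}_{t+1}^k$ on $\mathbb R^{n_{t-1}}$ that is exact at $x_{t-1}^k$. Here $\widetilde{\mathcal Q}_{t+1}^k$ is the approximation of $\mathcal Q_{t+1}$ in use at that moment.

**Step 4.** Increase $k$ and return to Step 2.

Without cut selection, the index sets are $\{1,\ldots,k\}$ and $\widetilde{\mathcal Q}_t^k=\mathcal Q_t^k$.

Ties are resolved by arbitrary deterministic rules that use only outcomes already observed. The first $k-1$ samples therefore determine the decision $x_\nu^k$ that forward pass $k$ would take at each node $\nu$. We write $\mathrm{UB}^k$ for the expected cost of this policy and $\mathrm{LB}^k=\mathcal B_1\mathcal Q_2^{k-1}(x_0)$ for the lower bound.

### 3.2. SDDP with cut selection

Selection is applied separately to each maximum in (2). For $i\le k$, list in increasing order the indices in $\{1,\ldots,k\}$ of the cuts that are highest at $x_{t-1}^i$. A *selector* [7] is a sequence of nonempty sets $\mathcal S(m)\subseteq\{1,\ldots,m\}$. From a list of length $m$, it retains the entries whose positions belong to $\mathcal S(m)$. The index set of iteration $k$ consists of the entries retained from the $k$ lists. The condition imposed in [7] is:

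- **(H3)** The selectors are nested: $\mathcal S(m)\subseteq\mathcal S(m+1)$ for all $m$.

**Example 3.1.** Level 1 corresponds to $\mathcal S(m)=\{1,\ldots,m\}$ and Limited Memory Level 1 to $\mathcal S(m)=\{1\}$. The Territory algorithm is the variant of Level 1 in which a discarded cut is never considered again.

We distinguish two timings.

- **Immediate selection.** The selection for stage $t$ follows the computation of its new cuts, so that $\widetilde{\mathcal Q}_t^k=\mathcal Q_t^k$. This is the method of [7], whose multicut version is called CuSMuDA.
- **Delayed selection.** The selection is made after the backward pass. Thus $\widetilde{\mathcal Q}_t^k$ is given by (2) with the index sets of iteration $k-1$, to which $k$ is added.

With either timing, and for any selectors, the Territory algorithm, or no selection at all, we have

$$
\mathcal Q_t^{k+1}(x_{t-1}^i)\ \ge\ \mathcal Q_t^k(x_{t-1}^i)\ \ge\ \mathcal B_t\widetilde{\mathcal Q}_{t+1}^i(x_{t-1}^i),\qquad 1\le i\le k.
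\tag{3}
$$

## 4. Convergence analysis

In this section (H1) and (H2) hold, together with:

- **(H4)** The scenarios of the forward passes are drawn independently from the distribution of the outcomes.

Let $n=\max_tn_t$ and let $D>0$ bound the diameters of the sets $\mathcal X_t$. We denote by $\mathcal T_t$ the closure of $\{x_t^k:k\ge1\}$, and set

$$
\Delta_t^k=\mathcal Q_t^k(x_{t-1}^k)-\mathcal Q_t^{k-1}(x_{t-1}^k).
$$

**Lemma 1.** *There are constants $L,R>0$ such that, for every run of the above methods and $t=2,\ldots,T$, the following hold.*

*(i) For $k\ge1$, we have $\mathcal Q_t^k\le\mathcal Q_t$ on $\mathbb R^{n_{t-1}}$. For $k\ge0$, the function $\mathcal Q_t^k$ is $L$-Lipschitz, and $\mathcal B_{tj}\mathcal Q_{t+1}^k$ is $L$-Lipschitz on $\mathcal X_{t-1}$. The values $\mathcal Q_t^k(x)$, for $k\ge0$ and $x\in\mathcal X_{t-1}$, lie in an interval of length $R$.*

*(ii) The sequence $(\mathcal Q_t^k)_k$ converges uniformly on $\mathcal T_{t-1}$ to a function $W_t$. In particular, $\Delta_t^k\to0$.*

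*(iii) For every finite set $\mathcal K$ of iterations and every $\delta>0$,*

$$
\sum_{k\in\mathcal K}\Delta_t^k\le R\lceil D/\delta\rceil^n+L\delta|\mathcal K| .
$$

*Proof.* (i) Validity of the cuts follows by backward induction from the monotonicity of $\mathcal B_{tj}$. By (H2), $\mathcal B_{tj}0$ is convex and finite near $\mathcal X_{t-1}$, hence bounded on a compact neighborhood $\mathcal U$ of this set. On $\mathcal U$ we have

$$
|\mathcal B_{tj}V-\mathcal B_{tj}V'|\le\max_{\mathcal X_t}|V-V'|.
\tag{4}
$$

Suppose that the approximations of $\mathcal Q_{t+1}$ are uniformly bounded on $\mathcal X_t$, as is the case for $t=T$. By (4), their images under $\mathcal B_{tj}$ are uniformly bounded on $\mathcal U$. These images are convex, so their subgradients at points of $\mathcal X_{t-1}$ are uniformly bounded. The cuts of stage $t$ thus have uniformly bounded coefficients, and we conclude by backward induction.

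(ii) At each trial point the sequence is bounded and, by (3), eventually nondecreasing. Uniformly Lipschitz functions that converge on a dense subset of a compact set converge uniformly on that set.

(iii) Partition $\mathcal X_{t-1}$ into at most $\lceil D/\delta\rceil^n$ cells of diameter at most $\delta$. Let $k_1<\cdots<k_m$ be the iterations of $\mathcal K$ whose trial point lies in a given cell. For $l\ge2$, item (i) and (3) give

$$
\mathcal Q_t^{k_l-1}(x_{t-1}^{k_l})\ \ge\ \mathcal Q_t^{k_l-1}(x_{t-1}^{k_{l-1}})-L\delta\ \ge\ \mathcal Q_t^{k_{l-1}}(x_{t-1}^{k_{l-1}})-L\delta .
$$

Telescoping yields $\sum_l\Delta_t^{k_l}\le R+mL\delta$. It remains to sum over the cells. ∎

For a node $\nu$ of stage $t-1$, with $2\le t\le T$, define the residual

$$
r_\nu^k=\mathcal B_t\mathcal Q_{t+1}^{k-1}(x_\nu^k)-\mathcal Q_t^{k-1}(x_\nu^k).
$$

We write $r_t^k$ for the residual at the node of stage $t-1$ sampled in iteration $k$. By (3),

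$$
r_t^k\le\Delta_t^k+\lambda_t^k,\qquad\text{where}\quad
\lambda_t^k=\mathcal B_t\mathcal Q_{t+1}^{k-1}(x_{t-1}^k)-\mathcal B_t\widetilde{\mathcal Q}_{t+1}^k(x_{t-1}^k).
\tag{5}
$$

The quantity $\lambda_t^k$ is the value lost between the forward and backward passes.

Let $\mu$ be a node of stage $s<T$. Denote by $J_\mu^k$ the expected cost of policy $k$ over stages $s+1,\ldots,T$, given $\mu$. Writing $\nu j$ for the children of a node $\nu$ of stage $t-1$, we have

$$
\mathcal B_t\mathcal Q_{t+1}^{k-1}(x_\nu^k)=\sum_jp_{tj}\big[f_{tj}(x_\nu^k,x_{\nu j}^k)+\mathcal Q_{t+1}^{k-1}(x_{\nu j}^k)\big].
$$

Summing over the nonterminal nodes $\nu$ of the subtree rooted at $\mu$ gives the identity of [10, Lemma 3.2], which is the equality in

$$
0\le\mathcal Q_{s+1}(x_\mu^k)-\mathcal Q_{s+1}^{k-1}(x_\mu^k)\le J_\mu^k-\mathcal Q_{s+1}^{k-1}(x_\mu^k)=\sum_\nu\frac{p_\nu}{p_\mu}\,r_\nu^k .
\tag{6}
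$$

For $s=1$, the right-hand side equals $\mathrm{UB}^k-\mathrm{LB}^k$.

**Lemma 2.** *Let $\mu$ be a node of stage $s<T$.*

*(i) Almost surely, all accumulation points of $(x_\mu^k)_k$ belong to $\mathcal T_s$.*

*(ii) If $\limsup_k\lambda_t^k\le0$ almost surely for $t=s+1,\ldots,T$, then all members of (6) tend to 0 almost surely.*

*Proof.* We use Lévy's extension of the Borel–Cantelli lemma [16, Section 12.15]: almost surely, infinitely many events of an adapted sequence occur if the sum of their conditional probabilities diverges.

Let $E_k$ be an event determined by the first $k-1$ samples. The conditional probability that $E_k$ occurs and that iteration $k$ visits a given node $\nu$ is $p_\nu\mathbf 1_{E_k}$. Hence, almost surely, if $E_k$ occurs for infinitely many $k$, then $\nu$ is visited in infinitely many of these iterations.

For (i), take $\nu=\mu$ and $E_k=\{x_\mu^k\in U\}$, with $U$ ranging over a countable base of open sets.

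For (ii), inequality (5) and Lemma 1(ii) give $\limsup_kr_t^k\le0$ for $t>s$. Taking $E_k=\{r_\nu^k>1/m\}$ for $m=1,2,\ldots$, we get $\limsup_kr_\nu^k\le0$ for each of the finitely many nodes in (6). ∎

**Theorem 1.** *Consider single cut or multicut SDDP with delayed selection, using arbitrary selectors, the Territory algorithm, or no selection. Almost surely, $\mathrm{LB}^k$ and $\mathrm{UB}^k$ converge to $\mathcal Q_1(x_0)$. Moreover, for every $\varepsilon>0$,*

$$
\mathbb E\,\big|\{k:\mathrm{UB}^k-\mathrm{LB}^k>\varepsilon\}\big|\ \le\ \frac{2TR}{\varepsilon}\left\lceil\frac{2TLD}{\varepsilon}\right\rceil^n .
$$

*Proof.* For $t<T$ we have $\widetilde{\mathcal Q}_{t+1}^k\ge\mathcal Q_{t+1}^{k-1}$, and for $t=T$ both functions vanish. Hence $\lambda_t^k\le0$. Convergence follows from Lemma 2(ii) with $s=1$, since $\mathrm{LB}^k\le\mathcal Q_1(x_0)\le\mathrm{UB}^k$.

Fix $K$ and let $\mathcal K=\{k\le K:\mathrm{UB}^k-\mathrm{LB}^k>\varepsilon\}$. The first $k-1$ samples determine whether $k\in\mathcal K$. By (6), the conditional expectation of $\sum_tr_t^k$ given these samples is $\mathrm{UB}^k-\mathrm{LB}^k$. Using (5) and Lemma 1(iii), we obtain

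$$
\varepsilon\,\mathbb E|\mathcal K|\ \le\ \mathbb E\sum_{k\in\mathcal K}\sum_{t=2}^Tr_t^k\ \le\ TR\lceil D/\delta\rceil^n+TL\delta\,\mathbb E|\mathcal K|.
$$

Take $\delta=\varepsilon/(2TL)$ and let $K\to\infty$. ∎

**Theorem 2.** *Consider single cut or multicut SDDP with immediate selection and selectors satisfying (H3). Suppose that, for each $t$ with $2\le t\le T-2$, at least one of the following conditions holds:*

*(a) $\mathcal Q_{t+1}$ is differentiable at every point of $\mathcal X_t$;*

*(b) for all $s<t$, all $j$ and all $x\in\mathcal X_{s-1}$, the function $f_{sj}(x,\cdot)$ is strictly convex on its domain.*

*Then $\mathrm{LB}^k$ and $\mathrm{UB}^k$ converge almost surely to $\mathcal Q_1(x_0)$. In particular, they always do so when $T\le3$.*

*Proof.* By Lemma 2(ii), it suffices to show that $\limsup_k\lambda_t^k\le0$ almost surely for every $t$. We proceed by backward induction.

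**a. The last two stages.** Clearly $\lambda_T^k=0$. A cut of stage $T$ is exact at its own trial point, so the highest value at this point never changes afterwards. The corresponding list of indices can only gain entries at its end. By (H3), the index sets of stage $T$ are nondecreasing for $k\ge1$. Hence $\lambda_{T-1}^k\le0$ for $k\ge2$.

**b. Limits.** Fix a run for which Lemma 2(i) holds at all nodes. Let $\mu$ be a node of stage $s<T$, with last outcome $j$ and parent $\nu$; for $s=1$ set $x_\nu^k=x_0$. By Lemma 1(i) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which

$$
(x_\nu^k,\ x_\mu^k,\ \mathcal Q_{s+1}^{k-1},\ \mathcal Q_{s+1}^k)\longrightarrow(a,b,V,V'),
$$

the functions converging locally uniformly. We call $(a,b,V,V')$ a *limit* at $\mu$.

The functions $V,V'$ are finite, convex and below $\mathcal Q_{s+1}$. Both equal $W_{s+1}$ on $\mathcal T_s$, and $b\in\mathcal T_s$. By Lemma 1(i) and (4), along the subsequence,

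$$
\mathcal B_{sj}\mathcal Q_{s+1}^{k-1}(x_\nu^k)\to\mathcal B_{sj}V(a),\qquad
\mathcal B_{sj}\mathcal Q_{s+1}^{k}(x_\nu^k)\to\mathcal B_{sj}V'(a).
$$

Lower semicontinuity of $f_{sj}$ then shows that $b$ minimizes $f_{sj}(a,\cdot)+V$ over $\mathcal X_s$. Since $b\in\mathcal T_s$,

$$
\mathcal B_{sj}V(a)=f_{sj}(a,b)+W_{s+1}(b)=\min_{\mathcal T_s}\big(f_{sj}(a,\cdot)+W_{s+1}\big).
\tag{7}
$$

Now let $2\le t\le T-2$. To obtain $\lambda_t^k\to0$, it is enough to prove that $\mathcal B_{tj}V'(a)=\mathcal B_{tj}V(a)$ for every limit at every node of stage $t$.

**c. Case (a).** The induction hypothesis and Lemma 2(ii) give, almost surely, $V(b)=\mathcal Q_{t+1}(b)$ for every such limit. Hence $V'(b)=\mathcal Q_{t+1}(b)$ as well. The nonempty sets $\partial V(b)$ and $\partial V'(b)$ are then contained in $\partial\mathcal Q_{t+1}(b)$, which is a singleton, so they are equal. By the subdifferential sum rule, $b$ also minimizes $f_{tj}(a,\cdot)+V'$ over $\mathcal X_t$, with the same value.

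**d. Case (b).** Consider a node $\mu$ of stage $s\le t$ whose parent decisions $x_\nu^k$ converge to some $a$. By (7), $\mathcal B_{sj}V(a)$ is the same for all limits at $\mu$. The whole sequence $\mathcal B_{sj}\mathcal Q_{s+1}^k(a)$ therefore converges, and $\mathcal B_{sj}V'(a)=\mathcal B_{sj}V(a)$ for every limit.

If $s<t$, fix one limit $(a,b,V,V')$. By (7), every accumulation point of $(x_\mu^k)_k$ minimizes the strictly convex function $f_{sj}(a,\cdot)+V$ over $\mathcal X_s$. Hence $x_\mu^k$ converges. Since $x_0$ is fixed, this argument applies successively to $s=1,\ldots,t$ and gives the required equality at stage $t$. ∎

**Remark 4.1.** Under (H3), a counterexample needs at least four stages. With exactly four, $\mathcal Q_3$ must have a kink and the first stage cost cannot be strictly convex.

## 5. Counterexamples in quadratic and linear programming

All problems in this section are deterministic and have $T=4$. The single cut and multicut methods coincide, and we drop the index $j$. The states $x_1,x_2,x_3$ are written $x,y,z$. The last stage is specified by $\mathcal Q_4$; formally, $\mathcal X_4=\{0\}$ and $f_4(z,0)=\mathcal Q_4(z)$.

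From now on, *SDDP with cut selection* means immediate selection with arbitrary selectors or with the Territory algorithm. In the runs below, exactly one cut is highest at each trial point, so all these rules agree. Every subproblem has a unique optimal state, and its value function is differentiable at the point where a cut is computed. The runs are therefore independent of the solver.

### 5.1. The first two stages

The examples share the data $\mathcal X_1=[-1,1]$, $\mathcal X_2=[-2,2]$, $f_1=0$, and

$$
f_2(x,y)=\begin{cases}\max\{4|y|,\,1+|x-y|\}&\text{if }|x-y|\le1\text{ and }|x+y|\le2,\\+\infty&\text{otherwise.}\end{cases}
$$

Stage 2 is feasible for $|x|\le3/2$, as (H2) requires. The later costs will be finite, convex and nonnegative, so the optimal value is at least 1. We start from the valid approximations

$$
\mathcal Q_2^0(x)=x-100,\qquad\mathcal Q_3^0(y)=-5y-100,
$$

and we put $\sigma_k=(-1)^k$.

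The following lemma shows that arbitrarily small improvements at stage 3 can block progress at the first two stages.

**Lemma 3.** *Consider SDDP with cut selection and let $K\le\infty$. Suppose that for every $k\le K$, the equalities $y^1=\cdots=y^k=0$ imply*

$$
\mathcal C_3^k(y)=\theta_k-\sigma_k(4+\eta_k)y,
\tag{8}
$$

*where $\eta_k>0$ and, for $2\le k\le K$,*

$$
\theta_k>\theta_{k-1},\qquad\theta_k-3\eta_k>\theta_{k-1}-\eta_{k-1}.
\tag{9}
$$

*Then for every $k\le K$ we have $x^k=\sigma_k$, $y^k=0$, $\mathcal Q_3^k=\mathcal C_3^k$, and*

$$
\mathcal Q_2^k(x)=\mathcal C_2^k(x)=\theta_k-\eta_k(2-\sigma_kx).
\tag{10}
$$

*In particular, $\mathrm{UB}^k\ge f_2(x^k,y^k)=2$ and $\mathrm{LB}^{k+1}=\theta_k-3\eta_k$.*

*Proof.* We use induction on $k$. At the start of iteration $k$, the function $\mathcal Q_2^{k-1}$ is affine with a slope of sign $-\sigma_k$, and $\mathcal Q_3^{k-1}$ is affine with slope $\sigma_ks$ for some $s>4$. This holds by the initialization for $k=1$, and by (8) and (10) afterwards. Thus $x^k=\sigma_k$.

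Since $f_2(-x,-y)=f_2(x,y)$, it suffices to treat the case $\sigma_k=1$. For $x$ near 1, the feasible values of $y$ form the interval $[x-1,\,2-x]$, on which $f_2(x,\cdot)$ is 4-Lipschitz. The forward objective is therefore strictly increasing on $[0,1]$, and $y^k=0$.

The only trial point for $\mathcal Q_3$ is 0, where $\mathcal C_3^k$ is the unique highest cut by (9). Hence $\mathcal Q_3^k=\mathcal C_3^k$. The backward objective of stage 2 is now strictly decreasing in $y$. For $x$ near 1, its minimizer is $y=2-x$, and

$$
\mathcal B_2\mathcal Q_3^k(x)=4(2-x)+\theta_k-(4+\eta_k)(2-x)=\theta_k-\eta_k(2-x).
$$

This gives the cut in (10). Its range on $[-1,1]$ is $[\theta_k-3\eta_k,\,\theta_k-\eta_k]$. By (9), it lies strictly above all earlier cuts on $[-1,1]$, so it is the only one selected. ∎

In words, the cut that steers the forward pass to $y=0$ is discarded just before the backward subproblem is solved. That subproblem moves to $y=\sigma_k$, where the approximation is poor. No forward pass visits this point, so the selection rule never takes it into account.

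### 5.2. A quadratic program

#### 5.2.1. Model

With $\psi(u)=4|u|+u^2$, take

$$
\mathcal X_3=[-1,1/3],\qquad f_3(y,z)=\psi(y+z),\qquad\mathcal Q_4=\psi,\qquad\mathcal Q_4^0(z)=7z-100 .
$$

This is problem (1). Since $\psi(u)=\min\{4w+w^2:w\ge u,\ w\ge-u\}$, each stage is a convex quadratic program with linear constraints. The unique solution is $x=y=z=0$, with value 1.

#### 5.2.2. Nonconvergence

**Theorem 3.** *On this problem, SDDP with cut selection satisfies*

$$
x^k=(-1)^k,\qquad\mathrm{LB}^k<0,\qquad\mathrm{UB}^k>2\qquad\text{for all }k\ge1 .
$$

*Moreover $\mathrm{LB}^k\to0$ and $\mathrm{UB}^k\to2$, while the optimal value is 1.*

*Proof.* **a. An auxiliary sequence.** Let $e_1=1$, $e_2=1/3$, and

$$
e_{k+1}=\frac{e_{k-1}^2-e_k^2}{8+2e_{k-1}+2e_k},\qquad k\ge2.
\tag{11}
$$

We claim that $0<e_{k+1}\le e_k/3$ for all $k$. Since $e_3=1/12$, this holds for $k=1,2$. If it holds up to some $k\ge2$, then $e_{k+2}>0$ and

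$$
\frac{e_{k+2}}{e_{k+1}}=\frac{e_k^2-e_{k+1}^2}{e_{k-1}^2-e_k^2}\cdot\frac{8+2e_{k-1}+2e_k}{8+2e_k+2e_{k+1}}\le\frac18\cdot\frac{12}8<\frac13 .
$$

Put $\zeta_k=\sigma_ke_k$. The tangent to $\psi$ at $\zeta_k$ is

$$
A_k(z)=\sigma_k(4+2e_k)z-e_k^2 .
$$

Let $V_k=\max(A_1,\ldots,A_k)$.

**b. For all $y$ close to 0, the unique minimizer of $\psi(y+\cdot)+V_k$ over $\mathcal X_3$ is $\zeta_{k+1}$.** Take first $y=0$. For $k=1$, the point $\zeta_2$ is the right endpoint of $\mathcal X_3$, and the derivative of the objective there is $2(e_2-e_1)<0$.

For $k\ge2$, the point $\zeta_{k+1}$ lies strictly between $\zeta_{k-1}$ and $\zeta_k$, and no earlier $\zeta_i$ does. On that interval $V_k=\max(A_{k-1},A_k)$, and (11) says that $A_{k-1}(\zeta_{k+1})=A_k(\zeta_{k+1})$. In the variable $u=\sigma_{k+1}z$, the left and right derivatives of the objective at $u=e_{k+1}$ are

$$
(4+2e_{k+1})-(4+2e_k)<0\qquad\text{and}\qquad(4+2e_{k+1})+(4+2e_{k-1})>0 .
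$$

All these strict inequalities persist for $y$ close to 0, because $\psi$ is continuously differentiable near $\zeta_{k+1}$. The claim follows by convexity.

**c. The cuts of stage 3.** Suppose that $y^1=\cdots=y^k=0$. The function $\psi(z)+7z$ is strictly increasing on $\mathcal X_3$, so $z^1=\zeta_1$. Each $A_i$ is the unique highest of the tangents at $\zeta_i$, so none of them is discarded. Induction with part b gives $z^i=\zeta_i$ and $\mathcal Q_4^i=V_i$ for $i\le k$. Near $y=0$, we then have

$$
\mathcal B_3\mathcal Q_4^k(y)=\psi(y+\zeta_{k+1})+A_k(\zeta_{k+1}).
$$

This function is differentiable at 0. Its tangent is (8), with

$$
\eta_k=2e_{k+1},\qquad\theta_k=-e_k^2-2e_ke_{k+1}+e_{k+1}^2 .
$$

**d. Conclusion.** By part a, $-2e_k^2<\theta_k<-e_k^2$ and $2e_k^2<e_{k-1}^2$. Hence $\theta_k$ increases strictly to 0. Also $3\eta_k\le\eta_{k-1}$, so (9) holds. Lemma 3 applies with $K=\infty$ and gives

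$$
x^k=\sigma_k,\qquad\mathrm{LB}^{k+1}=\theta_k-3\eta_k,\qquad\mathrm{UB}^k=2+2\psi(\zeta_k).
$$

Together with $\mathrm{LB}^1=-101$, this proves the theorem. ∎

**Corollary 1.** *For every $K$, there is a four-stage linear program with scalar states and optimal value 1 on which SDDP with cut selection has $\mathrm{LB}^k<0$ and $\mathrm{UB}^k>2$ for all $k\le K$. The constants $L,R,D$ can be chosen independently of $K$.*

*Proof.* In both $f_3$ and $\mathcal Q_4$, replace $\psi$ by

$$
\psi_K(u)=\max\{4|u|,A_1(u),\ldots,A_{K+1}(u)\}.
$$

For $i\le K+1$, this function coincides with $A_i$ near $\zeta_i$. It thus has the same value and derivative as $\psi$ at these points, and the preceding proof applies to the first $K$ iterations. Since $0\le\psi_K\le\psi$, the optimal value is still 1, and the bounds in the proof of Lemma 1(i) are uniform in $K$. ∎

On the same programs, the bound of Theorem 1 for delayed selection does not depend on $K$.

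**Remark 5.1.** The initial approximations can be made constant. Let $q_t$ be the slope of $\mathcal Q_{t+1}^0$. Add $\langle q_t,x_t\rangle$ to the cost of stage $t$ and subtract it from the cost of stage $t+1$. This subtracts $\langle q_t,\cdot\rangle$ from $\mathcal Q_{t+1}$ and from all its cuts. Decisions, selected indices and bounds are unchanged, and every initial approximation becomes $-100$.

### 5.3. A family of linear programs

#### 5.3.1. Model

The size of the programs in Corollary 1 grows with the length of the stall. To obtain a stall that is exponential in the number of variables, we make the last two stages count in binary. The cuts involved resemble the lexicographic inequalities of [3]. Exponentially long runs of Kelley's method [8] are classical [11, Section 3.3.2]. Here the slowly converging part contributes at most $\varepsilon$ to the gap, so it is harmless when all cuts are kept.

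Fix $d\ge2$ and $0<\varepsilon\le1/2$, and put $\eta=\varepsilon\,3^{-d-3}$. For $z\in\mathbb R^{d+1}$ and $i=1,\ldots,d$, let

$$
h(z)=\sum_{j=1}^{d+1}3^{j-1}z_j,\qquad
g_i(z)=1-z_i-\sum_{j=i+1}^d\min(z_j,1-z_j)-z_{d+1},\qquad
\rho_i=3^{d+1}-i .
$$

Take $\mathcal X_3=[0,1]^{d+1}$, $\mathcal Q_4^0(z)=-100-\sum_jz_j$, and

$$
f_3(y,z)=\big|(4+\eta)y+\eta(1-2z_1)\big|+4\eta\,h(z),\qquad
\mathcal Q_4(z)=4\eta\max\{0,\rho_1g_1(z),\ldots,\rho_dg_d(z)\}.
$$

Both functions are convex, and they are nonnegative for $z\in\mathcal X_3$. Replacing each minimum by a variable $w_j$ with $w_j\le z_j$ and $w_j\le1-z_j$, and introducing epigraph variables, gives a linear program with $O(d)$ variables and constraints. For $\varepsilon=2^{-d}$, its coefficients have $O(d)$ bits.

#### 5.3.2. Number of iterations

For $0\le\ell<2^d$, let $v(\ell)\in\{0,1\}^{d+1}$ be the vector of binary digits of $\ell$, least significant first. Its last component is 0.

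**Lemma 4.** *With or without cut selection, and whatever the values $y^k$, we have $z^1=(1,\ldots,1)$ and $z^k=v(k-2)$ for $2\le k\le2^d$. Moreover, for $1\le k\le2^d$,*

$$
\mathcal B_3\mathcal Q_4^k(y)=\big|(4+\eta)y-\sigma_k\eta\big|+4\eta\,h(v(k-1)).
\tag{12}
$$

*Proof.* **a. Tangents of $\mathcal Q_4$.** At $(1,\ldots,1)$ all the $g_i$ equal $-1$, so $\mathcal Q_4$ vanishes near this point and its tangent there is 0.

Let $\ell\le2^d-2$, let $v=v(\ell)$, and let $i$ be the position of the first zero of $v$. We have $g_m(v)=1-v_m$ for all $m\le d$, and the weights $\rho_m$ are positive and strictly decreasing. The maximum defining $\mathcal Q_4(v)$ is thus attained only at index $i$. Hence $\mathcal Q_4$ is affine near $v$, and its tangent $A_\ell$ is given on the cube by

$$
A_\ell(z)=4\eta\rho_i\Big(1-z_i-\sum_{j=i+1}^{d+1}|z_j-v_j|\Big).
\tag{13}
$$

These tangents are nonzero and pairwise distinct, because $i$ and the digits above position $i$ determine $\ell$. At a point of differentiability, the tangent is the only exact affine minorant. Each of these cuts, including 0, is therefore the unique highest one at its own point and is never discarded.

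**b. Minimizers.** For $0\le\ell<2^d$, put $V_\ell=\max(0,A_0,\ldots,A_{\ell-1})$ and $v=v(\ell)$. We show that $V_\ell(v)=0$ and that, for every $y$, the point $v$ is the unique minimizer of $f_3(y,\cdot)+V_\ell$ over the cube.

Let $\ell'<\ell$ and let $i$ be the position of the first zero of $v(\ell')$. Either $v$ and $v(\ell')$ differ above position $i$, or $v_i=1$. In both cases (13) gives $A_{\ell'}(v)\le0$. Thus $V_\ell(v)=0$.

Now take $z$ in the cube and put $u_j=|z_j-v_j|$. For each $i$ with $v_i=1$, the integer with digits $(1,\ldots,1,0,v_{i+1},\ldots,v_{d+1})$ is smaller than $\ell$. Since $\rho_i\ge3^d$, formula (13) gives

$$
V_\ell(z)\ge4\eta\,3^d\max\Big\{0,\ u_i-\sum_{j>i}u_j\Big\}.
$$

The weights $2\cdot3^{i-1-d}$, $i\le d$, sum to less than 1, and $V_\ell\ge0$. Therefore

$$
V_\ell(z)\ge4\eta\sum_{i:\,v_i=1}2\cdot3^{i-1}\Big(u_i-\sum_{j>i}u_j\Big).
$$

We also have $h(z)-h(v)=\sum_j(1-2v_j)3^{j-1}u_j$. It follows that

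$$
4\eta\big(h(z)-h(v)\big)+V_\ell(z)\ \ge\ 4\eta\sum_j\Big(3^{j-1}-\sum_{i<j,\ v_i=1}2\cdot3^{i-1}\Big)u_j\ \ge\ 4\eta\sum_ju_j .
$$

The absolute value in $f_3$ changes by at most $2\eta u_1$ between $v$ and $z$. This proves the claim.

**c. Conclusion.** The slopes of $f_3$ in each $z_j$ are at most $4\eta3^d+2\eta<1$ in absolute value. Hence $z^1=(1,\ldots,1)$ and $\mathcal Q_4^1=V_0=0$. Parts a and b give, inductively, $z^k=v(k-2)$ and $\mathcal Q_4^k=V_{k-1}$. The backward subproblem of iteration $k$ is solved by $v(k-1)$, whose first digit satisfies $1-2v_1=-\sigma_k$. This yields (12). ∎

**Theorem 4.** *The optimal value of this linear program lies in $[1,1+\varepsilon]$, and:*

*(i) SDDP with cut selection has $\mathrm{LB}^k\le\varepsilon$ and $\mathrm{UB}^k\ge2$ for all $k\le2^d$;*

*(ii) SDDP without cut selection has $1\le\mathrm{LB}^4\le\mathrm{UB}^4\le1+\varepsilon$.*

*Proof.* (i) The function (12) is affine near 0. Its tangent there is (8), with

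$$
\eta_k=\eta,\qquad\theta_k=\eta+4\eta\,h(v(k-1)).
$$

The integer $h(v(\ell))$ is obtained by reading the binary digits of $\ell$ in base 3. It is strictly increasing in $\ell$ and at most $(3^d-1)/2$. Hence $\theta_k-\theta_{k-1}\ge4\eta$, which implies (9), and $\theta_k\le2\eta3^d\le\varepsilon$. Since $\mathrm{LB}^1=-101$, Lemma 3 with $K=2^d$ gives (i).

(ii) We follow the run. Put $a=2\eta/(4+\eta)$, so that $0<a\le\eta/2$. Note that $\theta_1=\eta$, $\theta_2=5\eta$ and $\theta_3=13\eta$. We repeatedly use the fact that $f_2(x,\cdot)$ is 4-Lipschitz on its domain.

*Iteration 1* is as in Lemma 3. It produces $\mathcal C_3^1(y)=\eta+(4+\eta)y$ and $\mathcal C_2^1(x)=-\eta(1+x)$.

*Iteration 2* has $x^2=1$ and $y^2=0$. Adding the cut $5\eta-(4+\eta)y$ gives

$$
\mathcal Q_3^2(y)=3\eta+(4+\eta)|y-a| .
$$

For $x$ near 1, the backward minimizer is $y=a$. Thus $\mathcal C_2^2(x)=1+x-a+3\eta$, which exceeds $\mathcal C_2^1$ on $[-1,1]$.

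*Iteration 3* has $x^3=-1$. The feasible interval for $y$ is $[-1,0]$, so $y^3=0$. Adding the cut $13\eta+(4+\eta)y$ gives

$$
\mathcal Q_3^3(y)=9\eta+(4+\eta)|y+2a| .
$$

For $x$ near $-1$, the backward minimizer is $y=-2a$. Thus $\mathcal C_2^3(x)=1-x-2a+9\eta$.

*Iteration 4* starts at the intersection $x^4=3\eta-a/2$ of $\mathcal C_2^2$ and $\mathcal C_2^3$. Hence

$$
\mathrm{LB}^4=1+6\eta-3a/2\ge1 .
$$

Next, $y^4=-2a$ and $z^4=v(2)$. The costs of stages 2, 3 and 4 are $1+3\eta+3a/2$, $15\eta$ and $4\eta\rho_1$. Therefore

$$
\mathrm{UB}^4\le1+19\eta+4\eta(3^{d+1}-1)\le1+3^{d+3}\eta=1+\varepsilon .
$$

The bounds on the optimal value follow from (ii). ∎

Taking $\varepsilon=2^{-d}$ gives the statement in the abstract. The comparison concerns the number of iterations needed to reach accuracy $\varepsilon$, as in the usual stopping tests, and not exact termination.

**Remark 5.2.** The implementation of [7] treats two cut values as equal when they differ by at most $\varepsilon_0\max(1,|m|)$, where $m$ is the stored value. Theorem 3 concerns exact comparisons, since its improvements tend to zero. Theorem 4, on the other hand, remains valid whenever $\varepsilon_0<2\eta$. Indeed, at stages 2 and 3 the cut values at trial points lie in $[-1,1]$, and each cut exceeds its predecessor there by at least $2\eta$. At stage 4, the value of a cut at its own point lies in $[0,1]$ and exceeds all other cut values there by at least $4\eta$, since all are integer multiples of $4\eta$. With the parameters $\varepsilon_0=10^{-6}$ and $\varepsilon=0.1$ used in [7], we may take $d=8$. The method then stalls for 256 iterations on a problem that takes at most four without selection.

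## 6. Conclusion

Retaining a highest cut at every trial point does not guarantee the convergence of SDDP. When the selection is made during the backward pass, the method can fail on a convex quadratic program with scalar states, and it can be exponentially slower than SDDP on linear programs. The convergence theorem of [7] extends, in asymptotic form, to all convex programs satisfying (H1) and (H2) with at most three stages, but not to those with four. Selecting after the backward pass restores convergence and an iteration bound for every horizon and all selectors.

The examples are deliberately degenerate, and they do not show how often such stalls occur in applications. They also do not cover the Level $H$ rules of [4] with $H\ge2$, whose convergence under immediate selection we leave open. For other ways of reducing the number of cuts, see the survey [2].

## References

[1] P. Barros, V. Guigues, J. Liang and R. D. C. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

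[2] C. Füllner and S. Rebennack. Stochastic dual dynamic programming and its variants: a review. *SIAM Review*, 67:415–539, 2025.

[3] M. Conforti, M. De Santis, M. Di Summa and F. Rinaldi. Scanning integer points with lex-inequalities: a finite cutting plane algorithm for integer programming with linear objective. *4OR*, 19, 2021.

[4] V. L. de Matos, A. B. Philpott and E. C. Finardi. Improving the performance of stochastic dual dynamic programming. *J. Comput. Appl. Math.*, 290:196–208, 2015.

[5] P. Girardeau, V. Leclère and A. B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. *Math. Oper. Res.*, 40:130–145, 2015.

[6] V. Guigues. Dual dynamic programming with cut selection: convergence proof and numerical experiments. *European J. Oper. Res.*, 258:47–57, 2017. arXiv:1705.08941.

[7] V. Guigues and M. Bandarra. Single cut and multicut SDDP with cut selection for multistage stochastic linear programs: convergence proof and numerical experiments. arXiv:1902.06757, 2019.

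[8] J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 8:703–712, 1960.

[9] G. Lan. Complexity of stochastic dual dynamic programming. *Math. Program.*, 191:717–754, 2022. arXiv:1912.07702.

[10] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[11] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.*, 52:359–375, 1991.

[13] L. Pfeiffer, R. Apparigliato and S. Auchapt. Two methods of pruning Benders' cuts and their application to the management of a gas portfolio. INRIA research report, 2012.

[14] A. B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. *Oper. Res. Lett.*, 36:450–455, 2008.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970. (Theorem 23.8 is the sum rule used in Theorem 2.)

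[16] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[17] D. Wozabal. fast_sddp: a fast and reliable open-source SDDP library for Markovian stochastic programs. arXiv:2612.08576, 2026.

[18] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.*, 196:935–985, 2022.
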